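# THE VALUE OF PARTIAL HESSIAN INFORMATION WITH APPLICATION TO DIAGONAL-AUGMENTED QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study strongly convex minimization in $\mathbb R^p$ when each oracle call returns the value, the gradient, and a fixed set of linear measurements of the Hessian, such as its diagonal. We count calls in exact arithmetic. Let $q$ be the least number of Hessian-vector products that determine the unmeasured part. On quadratics, $q+1$ calls give the exact minimizer. With $q$ calls, the first at the starting point, no randomized method can reliably reduce the gradient norm by a sufficiently large polynomial factor in $p$, even at condition number $\mathcal O(p^4)$. On functions with a Lipschitz Hessian, the best worst-case order of convergence per call lies between the positive root of $\tau^{q+1}=\tau^q+1$ and $(q+2)^{1/(q+1)}$. Both numbers are $1+(1+o(1))\ln q/q$ as $q\to\infty$. These results hold for every choice of measurements. For the diagonal, $q=p-\lfloor(\sqrt{8p+1}-1)/2\rfloor$, and no other $p$ measurements give a smaller $q$.

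***Index Terms***— Structured quasi-Newton methods, partial Hessian information, oracle complexity, order of convergence

## 1. INTRODUCTION

The speed of an optimization method is limited by what it can observe. Consider a smooth and strongly convex function $f:\mathbb R^p\to\mathbb R$ and the problem of finding

$$x^*:=\operatorname*{argmin}_x f(x).\tag{1}$$

Newton's method observes the whole Hessian. It minimizes a quadratic after one evaluation and converges with order two. A first-order method can minimize a quadratic with $p+1$ gradients, and secant methods whose steps stay in general position attain the order given by $\tau^{p+1}=\tau^p+1$ [1, 2].

Structured quasi-Newton methods lie between these extremes: they compute part of the Hessian and estimate the rest [3, 4]. The DA-BFGS method of Mokhtari and Ingber [5] computes the diagonal, and has global linear and local superlinear convergence. However, BFGS has both properties without the diagonal, so these guarantees do not measure the benefit of the extra information. Later updates achieve explicit superlinear and even doubly exponential rates by also using Hessian-vector products [6, 7]. They leave open how fast the best method with a given part of the Hessian can be.

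Two lines of work bear on this question. The first counts the products needed to *learn* a sparse Hessian [8, 9] or another structured matrix [10–12]. This gives no lower bound for (1), since a method might locate $x^*$ without learning the Hessian. The second proves lower bounds without side information. Quadratics require $\Omega(p)$ gradients, for deterministic methods [13] and for randomized ones [14]. For nonsymmetric linear systems without access to the transpose, exactly $p$ products are needed [15]. Classical results on optimal order concern one variable or stationary iterations [16, 17], and Brent [18] studied the efficiency of multivariate methods. An $\Omega(\ln\ln(1/\varepsilon))$ bound holds even with full Hessians [19].

In this paper we show that, for every linear structure, minimizing a quadratic to high accuracy takes exactly as many calls as learning it. We also show that the same integer determines the optimal order of convergence on nonquadratic functions, including the leading constant in its distance from one. We know of no earlier lower bounds for minimization that are tight for all structures. To our knowledge, the exact randomized threshold at polynomial accuracy and conditioning, and the leading constant of the order, are new even when nothing is measured.

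We begin with the oracle model (Section 2). We then define the governing integer and give a nearly optimal method (Section 3). The upper and lower bounds follow (Section 4), and we evaluate them for the diagonal and other structures (Section 5). We end with the remaining gaps (Section 6). The proofs of the results of Section 4 are in the appendix (Section 7).

## 2. STRUCTURED QUASI-NEWTON METHODS

Fix some linear measurements of a symmetric $p\times p$ matrix. Let $\mathcal U$ be the subspace of symmetric matrices on which they all vanish. A *call* at a point $y$ returns

$$f(y),\qquad \nabla f(y),\qquad \text{the affine space } \nabla^2f(y)+\mathcal U.\tag{2}$$

The last item carries the same information as the measurements. This splitting into a computed part and an unknown part in a subspace is in the spirit of Dennis and Walker [3].

For BFGS, $\mathcal U$ contains all symmetric matrices. For DA-BFGS, it contains those with zero diagonal. Newton's method corresponds to $\mathcal U=\{0\}$, and from now on we assume $\mathcal U\ne\{0\}$.

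A *method* makes calls at $y_0=0,y_1,y_2,\dots$ and reports an estimate $x_k$ after $k$ calls. The points $x_k$ and $y_k$ may be any Borel functions of the first $k$ answers and a random seed. Memory and arithmetic are unrestricted, and trial points of a line search count as calls. We write $\|\cdot\|$ for the Euclidean and operator norms.

## 3. MAIN RESULT

Call a set of vectors *probing* if the only matrix in $\mathcal U$ that annihilates all of them is zero. Define

$$q=q(\mathcal U):=\text{the smallest size of a probing set}.\tag{3}$$

Thus $1\le q\le p$, and $q$ products are necessary and sufficient to identify a Hessian from its measurements. We also define $\tau_q>1$ and $\omega_q$ by

$$\tau_q^{q+1}=\tau_q^q+1,\qquad \omega_q:=(q+2)^{1/(q+1)}.\tag{4}$$

Our main result is that accurate minimization of quadratics takes exactly $q+1$ calls, and that the optimal order on functions with a Lipschitz Hessian lies in $[\tau_q,\omega_q]$.

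We first describe a method of order $\tau_q$. It adapts the classical secant and cyclic differencing schemes [1, 2] to the subspace $\mathcal U$. Being probing depends only on the span, so there is an orthonormal probing set $z_0,\dots,z_{q-1}$. Choose $\sigma\in(0,1]$ such that

$$\Big(\sum_{j=0}^{q-1}\|Bz_j\|^2\Big)^{1/2}\ge\sigma\|B\|\qquad\text{for all }B\in\mathcal U.\tag{5}$$

The method displaces each estimate by a distance $\rho_k$ along one of these vectors. The displacement exceeds the error of the estimate, so the recent steps remain close to the probing set. With

$$s_j=\frac{y_j-y_k}{\rho_j},\qquad v_j=\frac{\nabla f(y_j)-\nabla f(y_k)}{\rho_j},$$

the Hessian estimate at step $k$ solves the linear least squares problem

$$H_k:=\operatorname*{argmin}_{H\in\nabla^2f(y_k)+\mathcal U}\ \sum_{j=k-q}^{k-1}\|Hs_j-v_j\|^2.\tag{6}$$

Algorithm 1 lists the steps. It uses the constants $\mu,L,L'$ of Assumptions 1 and 2 below.

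**Algorithm 1** Cyclic structured secant method

1. Set $\alpha=\sigma/(8\sqrt q)$ and $K=3L'/(\mu\alpha^2)$.
2. Run gradient descent from $0$ with step size $1/L$ until reaching $\bar x$ with $\|\nabla f(\bar x)\|\le\mu\alpha^3/K$. Restart the call counter.
3. Set $x_0=\dots=x_q=\bar x$, $\ \rho_0=\dots=\rho_{q-1}=\alpha/K$, and $\rho_q=\alpha^2/K$.
4. For $k=0,1,2,\dots$:
   - Call the oracle at $y_k=x_k+\rho_kz_{k\bmod q}$.
   - If $k\ge q$, compute $H_k$ by (6), and set $x_{k+1}=y_k-H_k^{-1}\nabla f(y_k)$ and $\rho_{k+1}=K\rho_k\rho_{k-q}$.

## 4. CONVERGENCE ANALYSIS

We now analyze Algorithm 1 and then bound the performance of all methods. The function class is that of [5].

**Assumption 1** *The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $0<\mu<L$.*

**Assumption 2** *For a constant $L'>0$ and all $x,y$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le L'\|x-y\|$.*

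**Theorem 1** *Under Assumptions 1 and 2, Step 2 of Algorithm 1 makes at most*

$$2+\frac L\mu\ln\max\Big\{1,\frac{K\|\nabla f(0)\|}{\mu\alpha^3}\Big\}$$

*calls. All later steps are well defined, and after $k$ further calls*

$$\|x_k-x^*\|\le K^{-1}\,8^{-\tau_q^{\,k-q}}.\tag{7}$$

Theorem 1 gives global convergence with order $\tau_q$ at one call per iteration. For the lower bounds we start with quadratics. The following lemma supplies a random Hessian whose measurements carry no information.

**Lemma 1** *Let $D=p+\dim\mathcal U$. Let $A$ have density proportional to $e^{-\operatorname{tr}A}$ on $\mathcal K:=\{A\in I+\mathcal U:A\succ0\}$. Then $\mathbb E\operatorname{tr}A\le2D$, and $\mathbb P(\lambda_{\min}(A)\le\eta)\le D\eta$ for $0<\eta<1$.*

When nothing is measured, $A$ is a Wishart matrix. Wishart matrices were used for lower bounds in [14], and their restriction to the affine slice left by adaptive queries appears in [20]. For general $\mathcal U$ there is no rotational invariance to exploit. Instead, we follow a line of indistinguishable Hessians to the boundary of the positive definite cone. A good approximate minimizer would force the initial gradient to be almost orthogonal to the null vector there, and this is unlikely.

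**Theorem 2** *Every strongly convex quadratic can be minimized exactly with $q+1$ calls. Conversely, for every method and every $\varepsilon\in(0,1)$, there is a strongly convex quadratic $f$ whose Hessian lies in $I+\mathcal U$, has condition number at most $288p^4$, and satisfies*

$$\mathbb P\big(\|\nabla f(x_q)\|\le\varepsilon\|\nabla f(0)\|\big)\le600\,p^5\sqrt\varepsilon.\tag{8}$$

Theorem 2 says that a method cannot save a single call by seeking only the minimizer, once the required accuracy is polynomially small.

Near the minimizer of a nonquadratic function, the Hessian is already known up to a small error $\delta$. To bound the order, we need the exact power of $\delta$ that $q$ calls can gain. Let $\mathcal Q$ be the space of quadratics

$$Q(z)=\gamma+b^Tz+\tfrac12z^TBz,\qquad B\in\mathcal U,$$

with norm $(\gamma^2+\|b\|^2+\|B\|_F^2)^{1/2}$. Denote its dimension by $n$ and its unit ball by $\mathbb B$.

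**Lemma 2** *Let $\frac12I\preceq A_0\preceq2I$ and $0<\delta\le1/16$. For $Q$ uniform on $\mathbb B$, let $x(Q)$ minimize $\frac12z^TA_0z+\delta Q(z)$. Suppose a Borel rule evaluates $Q$ and $\nabla Q$ at $q$ adaptively chosen points of the unit ball of $\mathbb R^p$ and returns $\hat x$. Then, for all $\eta>0$,*

$$\mathbb P\big(\|\hat x-x(Q)\|\le\eta\,\delta^{q+1}\big)\le C\eta^{1/(nq+1)},\tag{9}$$

*where $C$ depends only on $\mathcal U$.*

The exponent $q+1$ is sharp: the iteration $z\leftarrow-\delta A_0^{-1}\nabla Q(z)$, started at zero, attains it. The proof compares two linear maps. Adaptivity makes one of them nilpotent, while positive definiteness makes the other diagonalizable and nonzero. A faster rule would force the two maps to be nearly intertwined, which is impossible. Applying Lemma 2 on a sequence of nested balls gives the following theorem.

**Theorem 3** *Fix $0<\mu<L$, $L'>0$ and $\pi\in(0,1)$. There is a constant $C$, depending only on these numbers and $\mathcal U$, such that for every method some $f$ satisfying Assumptions 1 and 2 has*

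$$\mathbb P\big(\|x_k-x^*\|\ge\exp(-C\omega_q^{\,k})\ \text{ for all }k\big)\ge1-\pi.\tag{10}$$

Say that a method has *order* $\tau$ if, for every $f$ satisfying Assumptions 1 and 2, with probability at least $1/2$ we have $\|x_k-x^*\|\le\exp(-\tau^k)$ for all large $k$. Let $\tau^*(\mathcal U)$ be the supremum of the orders of all methods.

**Corollary 1** *For every $\mathcal U$, we have $\tau_q\le\tau^*(\mathcal U)\le\omega_q$. As $q\to\infty$, uniformly in $p$ and $\mathcal U$,*

$$\ln\tau^*(\mathcal U)=\frac{\ln q+\mathcal O(\ln\ln q)}{q}.\tag{11}$$

Thus, letting first $\varepsilon\to0$ and then $q\to\infty$, accuracy $\varepsilon$ costs $(1+o(1))(q/\ln q)\ln\ln(1/\varepsilon)$ calls in the worst case.

## 5. APPLICATIONS

The bounds reduce the comparison of structures to computing $q$. We first treat the diagonal, and then sparsity patterns and the structure of factorization machines.

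### 5.1. The Hessian Diagonal

Let $d(m)=\lfloor(\sqrt{8m+1}-1)/2\rfloor$ be the largest integer $d$ with $d(d+1)/2\le m$.

**Proposition 1** *Any $m$ independent linear measurements give $q\ge p-d(m)$. The diagonal gives $q=p-d(p)$.*

*Proof.* The symmetric matrices annihilating $q$ independent vectors form a space of dimension $(p-q)(p-q+1)/2$. It meets $\mathcal U$ trivially only if this dimension is at most $m$. This proves the first claim.

For the diagonal, put $d=d(p)$. Let $N\in\mathbb R^{p\times d}$ have among its rows all $e_i^T$ and all $(e_i+e_j)^T$ with $i<j$. A symmetric matrix annihilating the $(p-d)$-dimensional space $\ker N^T$ has the form $NSN^T$ with $S$ symmetric. If its diagonal vanishes, then $S_{ii}=0$ and $S_{ii}+2S_{ij}+S_{jj}=0$, so $S=0$. Hence a basis of $\ker N^T$ is probing. ∎

The diagonal used by DA-BFGS therefore minimizes $q$ among all sets of $p$ measurements. Yet it saves only about $\sqrt{2p}$ of the $p+1$ calls needed on quadratics, and it leaves the leading term of (11) unchanged.

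At the dimension $p=784$ of the logistic regression experiment in [5], the threshold drops from $785$ to $746$ calls. The optimal order with the diagonal lies between $1.0067$ and $1.009$. Likewise, diagonal blocks of size $b$ save at most $\sqrt{p(b+1)}$ calls.

### 5.2. Sparsity Patterns and Factorization Machines

Suppose that all entries outside a symmetric pattern are measured. Let $\Delta$ be the least integer such that every principal submatrix has a row with at most $\Delta$ unmeasured entries. Standard substitution and counting arguments [8, 9] give

$$\Delta/2\le q\le\Delta.$$

For the upper bound, take $Z\in\mathbb R^{p\times\Delta}$ with any $\Delta$ rows independent. A nonzero $B\in\mathcal U$ has a nonzero row with at most $\Delta$ nonzero entries, as one sees by restricting to its nonzero rows and columns. Hence $BZ\ne0$. For the lower bound, some principal submatrix of size $s$ contains at least $s\Delta/2$ independent unknowns, and each product gives at most $s$ equations for the matrices supported there. By Theorem 2, these classical counts for estimating a sparse Hessian also govern minimization.

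In a factorization machine with $r$ features and latent vectors in $\mathbb R^k$, the Hessian of the data loss with respect to the latent vectors is the Gauss–Newton matrix plus $R\otimes I_k$. Here $R$ is symmetric with zero diagonal. If the Gauss–Newton part is computed, these Kronecker products form $\mathcal U$. One product with $R\otimes I_k$ amounts to $k$ products with $R$, so Proposition 1 gives

$$q=\lceil(r-d(r))/k\rceil.$$

For the values $r=123$ and $k=64$ in [5], this is $q=2$. This describes the information structure only, since the joint training loss does not satisfy Assumption 1.

## 6. CONCLUSIONS

For every fixed set of linear Hessian measurements, the integer $q$ gives the exact number of calls for accurate quadratic minimization. It also gives the optimal order of convergence to leading order in $q$. The diagonal minimizes $q$ among measurement sets of its size, but its worst-case benefit is a lower-order term.

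Several gaps remain. For fixed $q$ we have not located the order within $[\tau_q,\omega_q]$, and the constant in Theorem 3 is not explicit. That theorem concerns measurements taken at the query points, and does not cover a promise that the Hessian has a given structure everywhere. We have also not optimized the arithmetic cost of (6). Finally, worst-case bounds do not exclude the gains observed in [5] on particular data.

## 7. APPENDIX: PROOFS

### 7.1. Proof of Theorem 1

A gradient step multiplies the gradient by $I-\bar H/L$, where $\bar H$ is an average of Hessians. The gradient norm thus contracts by $1-\mu/L$, which gives the bound on Step 2. Strong convexity gives $\|\bar x-x^*\|\le\alpha\rho_q$.

The radii are nonincreasing and $K\rho_j\le\alpha\le1/8$. Hence $\rho_k\le\alpha\rho_j$ whenever $k\ge q$ and $j<k$. We prove by induction that

$$\|x_k-x^*\|\le\alpha\rho_k.\tag{12}$$

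This holds for $k\le q$. Suppose it holds up to some $k\ge q$. Then $\|y_k-x^*\|\le2\rho_k$, and for $k-q\le j<k$,

$$\|s_j-z_{j\bmod q}\|=\|x_j-y_k\|/\rho_j\le3\alpha.$$

Put $H=\nabla^2f(y_k)$. Assumption 2 and $\|s_j\|\le11/8$ give

$$\|Hs_j-v_j\|\le\tfrac12L'\rho_j\|s_j\|^2\le L'\rho_{k-q}.$$

The window contains each probing vector once. By (5), every $B\in\mathcal U$ therefore satisfies

$$\Big(\sum_j\|Bs_j\|^2\Big)^{1/2}\ge(\sigma-3\alpha\sqrt q)\|B\|\ge\frac\sigma2\|B\|.$$

In particular, (6) has a unique solution. Since $H$ is feasible in (6), the matrix $E=H_k-H\in\mathcal U$ satisfies $\frac\sigma2\|E\|\le2\sqrt qL'\rho_{k-q}$. Thus

$$\|E\|\le L'\rho_{k-q}/(2\alpha)\le\mu/2,$$

and $H_k\succeq\frac\mu2I$. From

$$x_{k+1}-x^*=H_k^{-1}\big[E(y_k-x^*)+H(y_k-x^*)-\nabla f(y_k)\big]$$

we obtain

$$\|x_{k+1}-x^*\|\le\frac2\mu\Big(\frac{L'\rho_{k-q}\rho_k}{\alpha}+2L'\rho_k^2\Big)\le\alpha K\rho_k\rho_{k-q}=\alpha\rho_{k+1}.$$

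This proves (12).

Write $K\rho_k=\alpha^{a_k}$. Then $a_k\ge1$ for $k\le q$, and $a_{k+1}=a_k+a_{k-q}$ for $k\ge q$. Induction and (4) give $a_k\ge\tau_q^{k-q}$, and (7) follows. ∎

### 7.2. Proof of Lemma 1

Let $N=\dim\mathcal U$. The density is integrable because $\|A\|_F\le\operatorname{tr}A$ on $\mathcal K$.

The map $A\mapsto(1-\eta)A+\eta I$ sends $\mathcal K$ onto the subset where $\lambda_{\min}>\eta$. It has Jacobian $(1-\eta)^N$ and increases the trace by at most $\eta p$. Therefore

$$\mathbb P(\lambda_{\min}(A)>\eta)\ge(1-\eta)^Ne^{-\eta p}\ge1-D\eta.$$

The map $A\mapsto(A+I)/2$ sends $\mathcal K$ into itself. Using it as a substitution gives $\mathbb E\,e^{\operatorname{tr}A/2}\le2^Ne^{p/2}$. Jensen's inequality yields $\mathbb E\operatorname{tr}A\le2N\ln2+p\le2D$. ∎

### 7.3. Proof of Theorem 2

Write $f(x)=\frac12x^TAx-b^Tx$, ignoring the additive constant. The first call reveals $b$ and $A+\mathcal U$. Each later call at $y$ is equivalent to the product $Ay$. Calls at a probing set determine $A$, which proves the first claim.

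*The distribution.* Draw $A$ as in Lemma 1 and, independently, $b\sim\mathcal N(0,I)$. Put

$$T=12D,\qquad\lambda=\frac1{6D},\qquad\beta=\sqrt{6p}.$$

Let $\mathcal G$ be the event that $\operatorname{tr}A\le T$, $\lambda_{\min}(A)\ge\lambda$ and $\|b\|\le\beta$. Lemma 1 and Markov's inequality give $\mathbb P(\mathcal G)\ge1/2$. Since $D\le2p^2$, the condition number on $\mathcal G$ is at most $72D^2\le288p^4$.

Let $\mathcal S$ be the event that $\mathcal G$ holds and $\|Ax_q-b\|\le\varepsilon\|b\|$. For $0<h\le T$ and $0<\eta\le\lambda$, define

$$\zeta=\frac{2\eta\beta}{\lambda}+\frac{3T\varepsilon\beta}{h},\qquad \mathcal E_1=\{\lambda_{\min}(A)\le\eta\},\qquad\mathcal E_2=\mathcal E_1\cap\{|w(A)^Tb|\le\zeta\}.$$

Here $w(A)$ is a measurably chosen unit eigenvector for $\lambda_{\min}(A)$. Given $A$, the variable $w(A)^Tb$ is standard normal. Hence

$$\mathbb P(\mathcal E_1)\le D\eta,\qquad\mathbb P(\mathcal E_2)\le D\eta\zeta.\tag{13}$$

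*Decomposition into lines.* Fix $b$ and the seed. The $q-1$ products successively cut $I+\mathcal U$ into affine cells. Each query vector is constant on the current cell, so it cuts that cell into parallel affine subspaces.

The $q-1$ vectors of a final cell are not probing. We can therefore choose, measurably, a matrix $V\in\mathcal U$ that annihilates them and has $\|V\|=1$ and $\operatorname{tr}V\ge0$. Cut the cell into lines parallel to $V$. The estimate $x_q$ is constant on each line.

Apply Fubini's theorem once for each cut. It shows that an integral over $I+\mathcal U$ can be computed by integrating along these lines, and then over the lines against a fixed nonnegative measure. On a given line, let $\nu$ be the length measure weighted by $e^{-\operatorname{tr}A}1_{\mathcal K}(A)$. We claim that on every line

$$\nu(\mathcal S)\le\frac h\eta\,\nu(\mathcal E_1)+\frac T\eta\,\nu(\mathcal E_2).\tag{14}$$

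*Proof of (14).* We may assume that the line meets $\mathcal S$. The matrix $V$ has a positive eigenvalue, so the line leaves $\mathcal K$ in the direction $-V$. Its intersection with $\mathcal K$ is thus

$$A_s=A_0+sV,\qquad0<s<\ell\le\infty,$$

where $A_0$ is singular and positive semidefinite. We have $\lambda_{\min}(A_s)\le s$, and the weight $e^{-\operatorname{tr}A_s}$ is nonincreasing in $s$.

Let $J$ be the set of $s$ for which $\mathcal S$ holds, and $|J|$ its Lebesgue measure. For $s\in J$,

$$\lambda\le s=\|A_s-A_0\|\le\max\{\|A_s\|,\|A_0\|\}\le\operatorname{tr}A_s\le T.$$

Since $\eta\le\lambda$, monotonicity of the weight gives

$$\nu(J)\le\frac{|J|}\eta\,\nu((0,\eta]).$$

The interval $(0,\eta]$ lies in $\mathcal E_1$, so (14) holds when $|J|\le h$.

Otherwise, $J$ contains two points more than $h$ apart. Subtracting their residuals gives $\|Vx_q\|\le2\varepsilon\beta/h$. Either point also gives $\|x_q\|\le2\beta/\lambda$. For $0<s\le\eta$ we conclude that

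$$\|A_sx_q-b\|\le\varepsilon\beta+\frac{2T\varepsilon\beta}h\le\frac{3T\varepsilon\beta}h,$$

and therefore

$$|w(A_s)^Tb|\le\eta\|x_q\|+\|A_sx_q-b\|\le\zeta.$$

So $(0,\eta]$ lies in $\mathcal E_2$. Since $|J|\le T$, (14) holds in this case too.

*Conclusion.* Integrate (14) over the lines, $b$ and the seed. Using (13) and letting $\eta\to0$ gives

$$\mathbb P(\mathcal S)\le hD+3T^2D\varepsilon\beta/h.$$

If $3\varepsilon\beta>1$, then (8) is trivial. Otherwise take $h=T\sqrt{3\varepsilon\beta}$, which yields

$$\mathbb P(\mathcal S\mid\mathcal G)\le48D^2\sqrt{3\varepsilon\beta}\le600p^5\sqrt\varepsilon.$$

Some fixed pair $(A,b)$ in $\mathcal G$ therefore satisfies (8). ∎

### 7.4. Proof of Lemma 2

We use the following standard facts about semialgebraic sets and functions [21]. A *family* is always jointly semialgebraic in its parameters and its argument.

- First-order formulas built from semialgebraic sets define semialgebraic sets. From a family of nonempty sets, one can select a point semialgebraically in the parameters.
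- A semialgebraic function is continuously differentiable outside a closed null set. The boundary of a semialgebraic set is null.
- For a family of real functions, every axis-parallel line splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.

For families of bounded functions $g$ on a unit ball, and of subsets $E$ of that ball, it follows that

$$\int\|Dg\|\le C\sup\|g\|,\tag{15}$$

$$\operatorname{vol}(E)\le C\rho\quad\text{if $E$ contains no ball of radius }\rho.\tag{16}$$

The constants depend only on the family. To get (15), integrate each partial derivative along its axis. To get (16), treat the axes in turn, and delete each point $u$ for which $u+[-\rho,\rho]e_i$ is not contained in the current set. Each deletion produces another family and removes volume $\mathcal O(\rho)$. A surviving point would be the center of a cube of side $2\rho$ inside $E$.

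Below, the constants $c,C>0$ depend only on $\mathcal U$. Put $\varepsilon=\eta\delta^{q+1}$ and fix $\rho\in(0,1]$. The quantities $A_0,\delta,\varepsilon,\rho$ are treated as parameters of all families.

*Step 1: reduction to a semialgebraic rule.* For an affine subspace $S\subset\mathcal Q$ and $Q\in S$, let $S[z,Q]$ be the set of members of $S$ with the same value and gradient at $z$ as $Q$. A *disc* of $S$ is a closed ball of radius $\rho$ relative to $S$ that is contained in $\mathbb B$. Define:

- $S$ is *$0$-good* if $x(\cdot)$ maps some disc of $S$ into a ball of radius $\varepsilon$.
- $S$ is *$(j+1)$-good* if there are $z$ with $\|z\|\le1$ and a disc of $S$ such that $S[z,Q]$ is $j$-good for every $Q$ in the disc.

Encoding $S$ by its orthogonal projector and its point of least norm makes these conditions semialgebraic.

Suppose $S$ is not $j$-good. We claim that any Borel rule with $j$ evaluations left achieves error at most $\varepsilon$ only on a subset of $S\cap\mathbb B$ of relative volume at most $C\rho$. For $j=0$ this is (16). For $j>0$, let $z$ be the next evaluation point. By (16), the points $Q\in S\cap\mathbb B$ for which $S[z,Q]$ is $(j-1)$-good have volume at most $C\rho$. On the other fibers, apply the induction hypothesis and Fubini's theorem.

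It now suffices to prove that

$$\mathcal Q\text{ is $q$-good}\quad\Longrightarrow\quad\eta\ge c\rho^{nq+1}.\tag{17}$$

Indeed, taking $\rho=(2\eta/c)^{1/(nq+1)}$ then gives (9), and (9) is trivial if this value exceeds one.

*Step 2: an invisible direction.* Assume that $\mathcal Q$ is $q$-good, and select all witnesses in the definitions semialgebraically. Given $Q$, put $S_0=\mathcal Q$. For $j<q$, let $z_{j+1}$ be the witness point of $S_j$ if $S_j$ is $(q-j)$-good, and $0$ otherwise. Put $S_{j+1}=S_j[z_{j+1},Q]$.

Let $G$ be the set of $Q$ such that every $S_j$ is $(q-j)$-good and $Q$ is within $\rho/2$ of the center of the witness disc of $S_q$. The fibers meeting a disc form a ball of radius $\rho$ in the quotient space. Backward induction on $j$ and Fubini's theorem therefore give

$$\operatorname{vol}(G)\ge c\rho^n.\tag{18}$$

The $q-1$ vectors $z_j-z_1$, $2\le j\le q$, are not probing. Select, as a semialgebraic function of $z_1,\dots,z_q$, a matrix $V\in\mathcal U$ with $\|V\|_F=1$ that annihilates them. Define $W(Q)\in\mathcal Q$ and $R(Q)\in\mathbb R^p$ by

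$$W(Q)(z)=\tfrac12(z-z_1)^TV(z-z_1),\qquad R(Q)=V(x(Q)-z_1).$$

Thus $R(Q)$ is the gradient of $W(Q)$ at $x(Q)$. We have $\|W(Q)\|\le2$. Moreover, $W(Q)$ has zero value and gradient at every $z_j$.

For $Q\in G$ and $t=\rho/4$, both $Q$ and $Q+tW(Q)$ lie in the witness disc of $S_q$. Their minimizers are therefore at most $2\varepsilon$ apart. With $A=A_0+\delta\nabla^2Q$,

$$x(Q+tW(Q))-x(Q)=-t\delta(A+t\delta V)^{-1}R(Q).$$

Since $\|A+t\delta V\|\le3$, we obtain $\|R\|\le24\varepsilon/(\rho\delta)$ on $G$.

Apply (15) to $W$ and to $R\,1_G$. By (18) and Markov's inequality, there is an interior point $Q$ of $G$ near which both maps are continuously differentiable, and at which

$$\|DW\|\le C\rho^{-n},\qquad\|DR\|\le C\rho^{-n-1}\varepsilon/\delta.\tag{19}$$

Here the derivatives are with respect to $Q$. Fix this point.

*Step 3: $DW$ is nilpotent.* Let $T_j=S_j-Q$. This is the space of quadratics in $\mathcal Q$ with zero value and gradient at $z_1,\dots,z_j$, and $T_0=\mathcal Q$.

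Let $P\in T_j$ with $j\le q-1$. For every $s$, the quadratic $Q+sP$ produces the same $S_0,\dots,S_j$, and hence the same points $z_1,\dots,z_{j+1}$. So $W(Q+sP)\in T_{j+1}$, which gives $DW\,T_j\subset T_{j+1}$. If $j=q-1$, all $q$ points are unchanged, so $W$ is unchanged and $DW\,T_{q-1}=0$. Therefore

$$(DW)^q=0.\tag{20}$$

*Step 4: comparison with a diagonalizable map.* Define $F:\mathcal Q\to\mathbb R^p$ by $FP=\nabla P(x(Q))$, and put $M=\delta VA^{-1}$. Differentiating the optimality condition gives $Dx=-\delta A^{-1}F$. The chain rule then gives

$$DR=F\,DW-MF.$$

Telescoping and using (20), we find

$$-M^qF=\sum_{j=0}^{q-1}M^j\,DR\,(DW)^{q-1-j}.\tag{21}$$

The map $F$ sends the linear function $b^Tz$ to $b$, so $\|M^qF\|\ge\|M^q\|$. The matrix $M$ is similar to the symmetric matrix $\delta A^{-1/2}VA^{-1/2}$, whose norm is at least $\delta/(3\sqrt p)$. Hence the spectral radius of $M$ is at least this number, and the left side of (21) has norm at least $c\delta^q$.

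Since $\|M\|\le1$, (19) bounds the right side by

$$C\rho^{-nq-1}\varepsilon/\delta=C\rho^{-nq-1}\eta\,\delta^q.$$

This proves (17). ∎

### 7.5. Proof of Theorem 3

After rescaling the objective, we may assume $\mu<1<L$. Fix a smooth function $\chi$ that equals one for $\|z\|\le1/2$ and is supported in the open unit ball. Let $\theta\le1/16$ and $\eta\le1$ be small positive constants. Put

$$r_0=1,\qquad\delta_m=\theta r_m,\qquad r_{m+1}=\eta2^{-m}\delta_m^{q+1}r_m.\tag{22}$$

*A random objective.* Draw $Q_0,Q_1,\dots$ independently and uniformly from $\mathbb B$. Start with $f_0(x)=\frac12\|x\|^2$, $c_0=0$ and $A_0=I$. Define

$$f_{m+1}(x)=f_m(x)+\delta_mr_m^2\,(\chi Q_m)\Big(\frac{x-c_m}{r_m}\Big),$$

$$A_{m+1}=A_m+\delta_m\nabla^2Q_m,\qquad c_{m+1}=c_m+r_m\,x(Q_m),$$

where $x(Q_m)$ is the minimizer of Lemma 2 for the parameters $A_m,\delta_m$. These parameters are admissible because $\|A_m-I\|\le\theta\sum_jr_j\le2\theta$.

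Let $\Omega_m$ be the closed ball with center $c_m$ and radius $r_m$. We have $\|x(Q_m)\|\le1/4$ and $r_{m+1}\le r_m/4$. So $\Omega_{m+1}$ lies in the concentric half of $\Omega_m$, where the cutoff equals one. By induction, $f_m$ is quadratic on $\Omega_m$, with Hessian $A_m$ and stationary point $c_m$.

The term added at stage $m$ has Hessian $\mathcal O(\theta r_m)$ and third derivative $\mathcal O(\theta)$. Its third derivative vanishes outside the interior of $\Omega_m$ and on $\Omega_{m+1}$. At any point, therefore, at most one term contributes to the third derivative.

It follows that the $f_m$ converge, with two derivatives, to a function $f$ whose Hessian is $I+\mathcal O(\theta)$ and is $\mathcal O(\theta)$-Lipschitz. For small $\theta$, $f$ satisfies Assumptions 1 and 2. Moreover, $f=f_m$ outside $\Omega_m$, and $x^*=\lim c_m$ satisfies $\|x^*-c_m\|\le r_m/2$.

*One stage for each $q+1$ calls.* Fix the seed. Say that stage $m$ *fails* if, in the run on $f_{m+1}$, one of the $2q+2$ points

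$$x_k,\ y_k,\qquad m(q+1)\le k\le m(q+1)+q,\tag{23}$$

lies in $\Omega_{m+1}$.

Condition on $Q_0,\dots,Q_{m-1}$, and suppose that no earlier stage fails. By induction, the first $m(q+1)$ calls of the run on $f_m$ avoid $\Omega_m$. These calls and their answers are thus the same for $f_m$, $f_{m+1}$ and $f$. In particular, they do not depend on $Q_m$.

Now consider a call to $f_{m+1}$ at $c_m+r_mz$. If $\|z\|>1$, the answer does not depend on $Q_m$. Otherwise, it is determined by $Q_m(z)$ and $\nabla Q_m(z)$. This is clear for the value and gradient. For the measurements, note that

$$\nabla^2(\chi Q_m)=\chi\nabla^2Q_m+\nabla\chi\nabla Q_m^T+\nabla Q_m\nabla\chi^T+Q_m\nabla^2\chi,$$

and that the first term belongs to $\mathcal U$.

Each point in (23) is therefore computed from at most $q$ adaptive evaluations of $Q_m$ and its gradient in the unit ball. By Lemma 2 and (22), stage $m$ fails with conditional probability at most

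$$(2q+2)\,C\,(\eta2^{-m})^{1/(nq+1)}.$$

Choose $\eta$ so that these probabilities sum to at most $\pi$.

*Conclusion.* If no stage fails, the points (23) are also those of the run on $f$. With $m=\lfloor k/(q+1)\rfloor$ we then have

$$\|x_k-x^*\|\ge r_{m+1}/2.$$

By (22),

$$\ln(1/r_{m+1})=(q+2)\ln(1/r_m)+\mathcal O(m+1),$$

so $\ln(1/r_m)=\mathcal O((q+2)^m)$. Since $(q+2)^m\le\omega_q^k$, the event in (10) has probability at least $1-\pi$ over $f$ and the seed. By Fubini's theorem, some fixed $f$ satisfies (10). ∎

### 7.6. Proof of Corollary 1

Theorem 1 gives every order below $\tau_q$. Theorem 3 with $\pi=1/4$ excludes every order above $\omega_q$.

The number $u=\ln\tau_q\in(0,\ln2)$ satisfies

$$qu=-\ln(e^u-1)=\ln(1/u)+\mathcal O(1).$$

Hence $qu=\ln q-\ln\ln q+\mathcal O(1)$. Also $q\ln\omega_q=\ln q+o(1)$. Together these give (11). ∎
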